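\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Cent}{\mathcal{C}_{\mathrm{ent}}}
\newcommand{\Ckey}{\mathcal{C}_{\mathrm{key}}}

\begin{document}

\title{Quantum interference channels with free classical communication: generic interferometers and random Clifford unitaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $K$ sender--receiver pairs that share a unitary quantum interference channel and may exchange public classical messages freely. Each pair wants entanglement, or a key that is secret from all the other nodes. For almost every lossless $K$-port interferometer, known exactly to the nodes, we determine the degrees-of-freedom region of both tasks for every $K\geq2$. As the photon number $N$ grows, the rates $(d_j+o(1))\log N$ are achievable if and only if $d_j\leq1$ for all $j$ and $\sum_jd_j\leq K/2$. For the channel that applies a fresh, publicly known, uniformly random Clifford unitary to $K$ qubits, we determine both capacity regions up to a total gap that does not grow with $K$. When $K$ is even, the sum capacity lies between $K/2-3/2$ and $K/2+1/2$. Both converses follow from a new outer bound for adaptive protocols, which tracks the overlap of the global state with product states.
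\end{abstract}

\section{Introduction}

Optical links that share a multimode fibre or a photonic chip are mixed before they reach their receivers. For classical signals this crosstalk costs surprisingly little. At high signal-to-noise ratio and for generic gains, interference alignment gives each of $K$ users half of its interference-free rate, however large $K$ is \cite{CJ08,MOMK14,NGJV12}. For quantum signals, crosstalk also entangles each user with the others. Even a lossless network can therefore present every user with a very noisy channel.

Savov, Fawzi, Wilde, Sen and Hayden introduced the quantum interference channel and studied the transmission of classical messages by two users \cite{SFWSH11,FHSSW12}. Sen then proved that the Han--Kobayashi region is achievable \cite{Sen12}. The transmission of quantum information was left as an open problem in \cite{SFWSH11}.

In a quantum network classical messages are cheap, so the usual figures of merit are the rates of entanglement and secret key with unlimited two-way classical communication. By teleportation, the first of these is also the assisted quantum capacity. These rates are known for the pure-loss channel \cite{PLOB17} and the pure-loss broadcast channel \cite{TSW17}. For channels with several senders and receivers, Laurenza and Pirandola gave outer bounds in terms of the entanglement across cuts \cite{LP17}, and Das \emph{et al.} bounded conference key rates \cite{DBWH21}. On the achievability side, Wang and Jiang showed that two ideal grid-encoded signals can cross a suitable beam splitter without error \cite{WJ24}.

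Cut bounds can miss crosstalk entirely. Suppose that the Choi state of the channel is maximally entangled across every cut. A cut that separates $m$ senders from their receivers has at least $m$ nodes on each side, so every cut bound allows all users their interference-free rates at once. In this paper we show that the true total is half of that, for generic interferometers at high energy and, up to an additive constant, for random Clifford unitaries. We also show that this total can be divided freely among the users, subject to their individual limits.

Section~\ref{sec:summary} describes the results and the earlier ideas on which they draw. Section~\ref{sec:prelim} defines the channels and the tasks. The outer bound is proved in Section~\ref{sec:outer}, and the matching protocols are given in Section~\ref{sec:regions}. Section~\ref{sec:discussion} lists limitations and open questions.

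\section{Summary of results}
\label{sec:summary}

Our main result (Theorem~\ref{thm:optical}) concerns a fixed lossless interferometer whose matrix entries are algebraically independent, a property of almost every unitary matrix. Its degrees-of-freedom region, for entanglement and for secret key, is
\begin{equation}
\mathcal{P}_K\equiv\Big\{d\in[0,1]^K:\ \sum_jd_j\leq K/2\Big\}.
\label{eq:polytope}
\end{equation}
Thus any $\lfloor K/2\rfloor$ users can, to leading order, communicate as if there were no crosstalk. The classical fully connected interference channel has the same generic total, but it obeys $d_i+d_j\leq1$ for every two users \cite{CJ08}.

Theorem~\ref{thm:clifford} is a finite-dimensional counterpart that needs no high-energy limit. When a known random Clifford unitary scrambles $K$ qubits, any $\lfloor K/2\rfloor$ users can each obtain $1-O(1/K)$ ebits per use, and the total cannot be improved by more than a constant.

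Both converses come from Theorem~\ref{thm:outer}, which applies to every unitary on $K$ qudits and to every lossless interferometer. It also gives the exact capacity regions of the two-qudit gates whose Choi state is maximally entangled across all cuts (Corollary~\ref{cor:perfect}).

The proofs use several earlier ideas. The quantity tracked in the converse is a smoothed form of the geometric measure of entanglement \cite{WG03}. Charging the effect of a measurement to the entropy lost by the measuring party goes back to \cite{LPSW05}, and the way we do this is modelled on measurement compression \cite{Winter04}. Pairing channel realizations is the method of ergodic alignment \cite{NGJV12}, and realizations that undo each other were used for classical relay networks in \cite{JCJ11}. Lattices spanned by monomials in the gains come from \cite{CJ08,MOMK14}. Our field automorphism is related to the substitution of variables in aligned network diagonalization \cite{SA14}. Fourier measurements were used to make classical linear network codes coherent in \cite{KLNR09}. Together with classical alignment, that technique suggests the symmetric point $d_j=1/2$, but it gives neither the rest of $\mathcal{P}_K$ nor a converse.

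\section{Preliminaries}
\label{sec:prelim}

\subsubsection{Notation}

Hilbert spaces are separable and logarithms are binary. We write $H$ for the von Neumann entropy, $I$ for the mutual information, and $H_{\min}(\rho)\equiv-\log\|\rho\|_\infty$. A mode with mean photon number at most $N$ has entropy at most
\[
g(N)\equiv(N+1)\log(N+1)-N\log N .
\]
This function is concave and equals $\log N+O(1)$ for large $N$. For index sets $F$ and $J$, $U_{FJ}$ is the submatrix of $U$ with rows $F$ and columns $J$.

\subsubsection{Definitions}

There are $K\geq2$ \emph{users}. User $j$ consists of two \emph{nodes}, the sender $a_j$ and the receiver $b_j$.

\begin{definition}
A \emph{unitary interference channel} is a unitary $\cU$ from $A_1\cdots A_K$ to $B_1\cdots B_K$, where $a_j$ supplies $A_j$ and $b_j$ obtains $B_j$.
\end{definition}

We study two kinds. In a \emph{qudit channel} all these systems have dimension $q$. If every sender inputs half of a maximally entangled pair, the $2K$ nodes share the \emph{Choi state} $\omega$. For a set $G$ of users, $\omega^G$ is its marginal on their $2|G|$ nodes.

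In an \emph{interferometer} each system is one bosonic mode. The channel is specified by a $K\times K$ unitary matrix $U$ and acts on coherent states by $\cU\ket{\alpha}=\ket{U\alpha}$, $\alpha\in\CC^K$. It conserves the total photon number.

\subsubsection{Information processing task}

The nodes start in a product state. A \emph{protocol} is a finite sequence of steps, $n$ of which are channel uses. In each other step one node applies an instrument with countably many outcomes and announces the outcome. The instrument may depend on the \emph{transcript} $Z$ of earlier announcements. Local memories are unrestricted. For an interferometer, each sender's mean input photon number, averaged over uses and transcripts, is at most $N$.

We let each node keep whatever it would otherwise discard, including the dilations of its operations. Every announced outcome then has a single Kraus operator, and the global state given the transcript is pure. The symbol $\EE$ in front of an entropy denotes its average over transcripts.

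\begin{definition}
A protocol generates \emph{entanglement} of sizes $m_1,\ldots,m_K$ with error $\epsilon$ if, for each $j$, designated subsystems of $a_j$ and $b_j$ end with fidelity at least $1-\epsilon$ to a maximally entangled state of rank $m_j$.

It generates \emph{key} of these sizes if, for each $j$, final measurements by $a_j$ and $b_j$ give $X_j,X_j'\in\{1,\ldots,m_j\}$ with the following property. Let $E_j$ denote all systems of the other $2K-2$ nodes. Then the state of $X_jX_j'E_jZ$ is within trace distance $\epsilon$ of a state in which $X_j=X_j'$ is uniform and independent of $E_jZ$.
\end{definition}

The other nodes thus follow the protocol, but may afterwards pool everything they hold. A tuple $(R_1,\ldots,R_K)$ is achievable if there are protocols with $\epsilon\to0$ and $\liminf_n\frac1n\log m_j\geq R_j$. The closures of the sets of achievable nonnegative tuples are $\Cent$ and $\Ckey$. Both are convex by time-sharing. Measuring a maximally entangled state gives a key, so $\Cent\subseteq\Ckey$.

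The \emph{degrees-of-freedom region} of an interferometer, for either task, is the closure of the set of $d\geq0$ for which there are achievable tuples $R(N)$ with $\liminf_{N\to\infty}R_j(N)/\log N\geq d_j$ for all $j$.

\section{An outer bound for unitary channels}
\label{sec:outer}

Partition the users into groups $G_1,\ldots,G_r$, where a group holds all systems of its senders and its receivers. Crosstalk drives the global state away from the states that are products over the groups. A successful protocol must undo this by measurements. We show that a measurement can do so only at the expense of the entropy of the measuring node, which is then unavailable for entanglement with its partner.

\subsection{Crosstalk constants}

For a vector $\psi$ shared by the groups, define
\[
\|\psi\|_\otimes\equiv\sup|\langle\beta_1\otimes\cdots\otimes\beta_r|\psi\rangle|,
\]
where $\beta_c$ ranges over unit vectors of group $c$. An operator acting within one group increases this norm by at most a factor equal to its operator norm.

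\begin{definition}
A number $\kappa$ is a \emph{crosstalk constant} of $\cU$ for the partition if
\begin{equation}
|\bra{\beta}\cU^{\otimes k}\Pi\ket{\psi}|^2\leq\kappa^k\|\psi\|_\otimes^2\prod_c\Tr\{\Pi_c(\beta_c^{M_c}\otimes I)\}
\label{eq:kappa}
\end{equation}
for all $k\geq1$, all memory systems $M_c$ and all $\psi$. Here $\Pi=\bigotimes_c\Pi_c$ is any product of projectors on the systems $M_cA_{G_c}^k$, the vector $\beta=\bigotimes_c\beta_c$ is any product of vectors of the systems $M_cB_{G_c}^k$, and $\beta_c^{M_c}$ is the marginal of $\ket{\beta_c}\bra{\beta_c}$ on $M_c$.
\end{definition}

For an interferometer we use three groups, one of which may be empty. Define the linear maps
\[
\ell_c(\alpha)\equiv\big(\alpha_j,(U\alpha)_j\big)_{j\in G_c}\in\CC^{2|G_c|},
\]
and let $D(U)$ be the determinant of the map
\begin{equation}
(\alpha,\alpha',\alpha'')\mapsto(\ell_1\alpha,\ \ell_2\alpha',\ \ell_3\alpha'',\ \alpha+\alpha'+\alpha'')
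\label{eq:D}
\end{equation}
on $\CC^{3K}$. It is an integer polynomial in the entries of $U$.

\begin{lemma}
\label{lem:kappa}
(a) For a qudit channel and two groups, $\kappa=q^K\|\omega^{G_1}\|_\infty$ is a crosstalk constant.

(b) For an interferometer and three groups with $D(U)\neq0$, $\kappa=|D(U)|^{-2}$ is a crosstalk constant.
\end{lemma}

\begin{proof}
Both expressions are raised to the power $k$ when the channel is replaced by $k$ parallel copies. The arguments below do not depend on the number of ports in a group, so we take $k=1$. Let $t_c$ denote the $c$th trace in \eqref{eq:kappa}.

(a) Take an operator Schmidt decomposition $\cU=\sum_e\sqrt{\lambda_e}\,O_{1,e}\otimes O_{2,e}$, with each family $\{O_{c,e}\}_e$ orthonormal in the Hilbert--Schmidt inner product. The numbers $\lambda_e/q^K$ are the eigenvalues of $\omega^{G_1}$. With $f_c(e)\equiv\|\Pi_cO_{c,e}^\dag\beta_c\|$ we have
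\[
|\bra{\beta}\cU\Pi\ket{\psi}|\leq\sqrt\kappa\,\|\psi\|_\otimes\sum_ef_1(e)f_2(e).
\]
The sum of $\|\Pi_cO^\dag\beta_c\|^2$ over a complete orthonormal basis of operators $O$ does not depend on the basis. For the matrix units it equals $t_c$. Hence $\sum_ef_c(e)^2\leq t_c$, and the Cauchy--Schwarz inequality gives \eqref{eq:kappa}.

(b) Give each complex coordinate the measure $d^2\alpha/\pi$, so that the coherent states resolve the identity and $\cU=\int\ket{U\alpha}\bra{\alpha}\,d\alpha$ weakly. For coherent states $\ket{\xi}$ of $A_{G_c}$ and $\ket{\eta}$ of $B_{G_c}$, put
\[
f_c(\xi,\eta)\equiv\big\|\Pi_c\big(\langle\eta|\beta_c\rangle\otimes\ket{\xi}\big)\big\| .
\]
Resolving the identity in $\xi$ and $\eta$ gives $\|f_c\|_2^2=t_c$. Moreover,
\begin{equation}
|\bra{\beta}\cU\Pi\ket{\psi}|\leq\|\psi\|_\otimes\int\prod_cf_c(\ell_c\alpha)\,d\alpha .
\label{eq:integral}
\end{equation}

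Since \eqref{eq:D} is invertible, each $\ell_c$ is onto and the three kernels are linearly independent. Their dimensions $K-2|G_c|$ add up to $K$. Choose an invertible matrix $P=[P_1\,P_2\,P_3]$ such that the columns of $P_c$ are a basis of $\ker\ell_c$, and substitute $\alpha=P_1\zeta_1+P_2\zeta_2+P_3\zeta_3$. Then $\ell_1\alpha=L_1(\zeta_2,\zeta_3)$ for an invertible matrix $L_1$, and similarly for $c=2,3$.

The Loomis--Whitney inequality \cite{LW49}, which is two applications of Cauchy--Schwarz, states that
\[
\int F_1(\zeta_2,\zeta_3)F_2(\zeta_1,\zeta_3)F_3(\zeta_1,\zeta_2)\,d\zeta\leq\prod_c\|F_c\|_2 .
\]
It bounds the integral in \eqref{eq:integral} by
\[
|\det P|^2\prod_c|\det L_c|^{-1}\sqrt{t_c}.
\]
Making the same substitution in all three arguments of \eqref{eq:D} gives a block triangular map with diagonal blocks $L_1,L_2,L_3,P$. Therefore $|D(U)|\,|\det P|^3=|\det P|\prod_c|\det L_c|$, and the bound equals $|D(U)|^{-1}\prod_c\sqrt{t_c}$.
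\end{proof}

\subsection{Correlation between partners}

\begin{proposition}
\label{prop:growth}
Fix a partition. Consider a protocol whose $i$th channel use applies a unitary with crosstalk constant $\kappa_i$, has inputs $A_{j,i}$ and has outputs $B_{j,i}$. Suppose that all inputs and outputs have finite average entropy. Then at the end of the protocol
\begin{align}
\sum_j\EE\,I(a_j;b_j)&\leq\sum_{i=1}^n\Big[\log\kappa_i+\sum_j\EE\,H(B_{j,i})\Big],\label{eq:growth}\\
\EE\,I(a_j;b_j)&\leq2\sum_{i=1}^n\EE\,H(A_{j,i})\quad\text{for each }j.\label{eq:single}
\end{align}
\end{proposition}

\begin{proof}
Let $s_v(t)$ be the average entropy of node $v$ after step $t$, for $0\leq t\leq T$. Suppose that node $u$ measures. The average state of the other nodes is unchanged, so by concavity $s_v$ does not increase for $v\neq u$. Neither does $s_u$, because $u$ has the same entropy as all the other nodes together. In a channel use, $s_{b_j}$ increases by at most $\EE H(B_j)$, by subadditivity, and $s_{a_j}$ increases by at most $\EE H(A_j)$, by the Araki--Lieb inequality. Thus all $s_v(t)$ are finite, and \eqref{eq:single} follows from $I(a_j;b_j)\leq2H(a_j)$.

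\emph{Typical projectors.} Fix $\delta>0$ and run $k$ independent copies of the protocol in parallel. Let $h$ be the joint transcript after step $t$, with probability $p(h)>0$. Let $\psi_{t,h}$ be the corresponding state and $\rho_{v,t,h}$ its marginal on node $v$. Let $\Pi_{v,t,h}$ project onto the eigenvectors of $\rho_{v,t,h}$ whose eigenvalues lie between $2^{-k(s_v(t)+\delta)}$ and $2^{-k(s_v(t)-\delta)}$. Omitting $h$, we have
\begin{align}
\Pi_{v,t}&\leq2^{k(s_v(t)+\delta)}\rho_{v,t},\label{eq:typ1}\\
\Pi_{v,t}\,\rho_{v,t}\,\Pi_{v,t}&\leq2^{-k(s_v(t)-\delta)}I.\label{eq:typ2}
\end{align}
In a single copy, draw a transcript and then draw an eigenvector of the marginal on $v$ with probability equal to its eigenvalue. The negative logarithm of this eigenvalue has finite mean $s_v(t)$. By the weak law of large numbers,
\begin{equation}
\sum_hp(h)\Tr\{\Pi_{v,t,h}\,\rho_{v,t,h}\}\to1\qquad(k\to\infty).
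\label{eq:typ3}
\end{equation}

\emph{Smoothed states.} Define vectors $\phi_{t,h}$, starting from the initial product state. If at step $t$ node $u$ applies the Kraus operator $L$, extending $h$ to $h'$, put
\begin{equation}
\phi_{t,h'}\equiv p(h'|h)^{-1/2}\,\Pi_{u,t,h'}\,L\,\Pi_{u,t-1,h}\,\phi_{t-1,h}.
\label{eq:measstep}
\end{equation}
If step $t$ is a channel use, put
\begin{equation}
\phi_{t,h}\equiv\Big(\bigotimes_j\Pi_{a_j,t}\Big)\cU^{\otimes k}\Big(\bigotimes_j\Pi_{a_j,t-1}\Big)\phi_{t-1,h}.
\label{eq:chanstep}
\end{equation}
Without the projectors, these rules would produce $\psi_{t,h}$. On the direct sums $\bigoplus_h\sqrt{p(h)}\,\phi_{t,h}$, each step and each projector acts as a contraction. By \eqref{eq:typ3}, each projector moves $\bigoplus_h\sqrt{p(h)}\,\psi_{t,h}$ by $o(1)$. The number of projectors does not depend on $k$, so
\begin{equation}
\sum_hp(h)\,\|\phi_{T,h}-\psi_{T,h}\|^2\to0 .
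\label{eq:close}
\end{equation}
We follow the quantity
\[
\Theta_t\equiv\frac1k\log\sup_h\|\phi_{t,h}\|_\otimes^2+\sum_vs_v(t),\qquad\Theta_0=0.
\]

\emph{Measurements.} Let $Y$ be the operator that multiplies $\phi_{t-1,h}$ in \eqref{eq:measstep}. We have $L\rho_{u,t-1}L^\dag=p(h'|h)\rho_{u,t}$. Hence \eqref{eq:typ1} and \eqref{eq:typ2} give
\begin{align*}
YY^\dag&\leq2^{k(s_u(t-1)+\delta)}\,\Pi_{u,t}\,\rho_{u,t}\,\Pi_{u,t}\\
&\leq2^{k(s_u(t-1)-s_u(t)+2\delta)}I .
\end{align*}
The operator $Y$ acts within one group, and no other $s_v$ increases. Therefore $\Theta_t\leq\Theta_{t-1}+2\delta$.

\emph{Channel uses.} Take the inner product of \eqref{eq:chanstep} with a product of unit vectors, and absorb the projectors $\Pi_{a_j,t}$ into these vectors. This gives vectors $\beta_c$ of norm at most one in the ranges of those projectors. Apply \eqref{eq:kappa} with $\Pi_c=\bigotimes_{j\in G_c}\Pi_{a_j,t-1}$.

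To bound the trace for group $c$, replace each $\Pi_{a_j,t-1}$ using \eqref{eq:typ1}. Tracing the input $A_j^k$ out of $\rho_{a_j,t-1}$ leaves $\rho_{a_j,t}$. Together with \eqref{eq:typ2}, this gives
\begin{align*}
&\Tr\{\Pi_c(\beta_c^{M_c}\otimes I)\}\\
&\quad\leq\Big(\prod_{j\in G_c}2^{k(s_{a_j}(t-1)+\delta)}\Big)\bra{\beta_c}\bigotimes_{j\in G_c}\rho_{a_j,t}\ket{\beta_c}\\
&\quad\leq\prod_{j\in G_c}2^{k(s_{a_j}(t-1)-s_{a_j}(t)+2\delta)} .
\end{align*}
The changes in the senders' entropies therefore cancel in $\Theta$. For the $i$th use we are left with
\[
\Theta_t\leq\Theta_{t-1}+\log\kappa_i+\sum_j\EE\,H(B_{j,i})+2K\delta .
\]

\emph{The final state.} Let $\bar s_c$ be the final average entropy of group $c$, and define typical projectors for the groups as we did for the nodes. Their tensor product $\bar\Pi_h$ has a range with an orthonormal basis of at most $2^{k\sum_c(\bar s_c+\delta)}$ product vectors. Thus
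\[
\|\bar\Pi_h\phi_{T,h}\|^2\leq2^{k\sum_c(\bar s_c+\delta)}\|\phi_{T,h}\|_\otimes^2 .
\]
The average of the left side tends to one, by \eqref{eq:close} and the analogue of \eqref{eq:typ3}. Consequently
\[
\Theta_T\geq\sum_vs_v(T)-\sum_c\bar s_c-r\delta-o(1).
\]
Subadditivity gives $\bar s_c\leq\sum_{j\in G_c}\EE H(a_jb_j)$, so the difference of the two sums is at least $\sum_j\EE I(a_j;b_j)$. Compare this with the upper bounds on the increments of $\Theta$, let $k\to\infty$, and then let $\delta\to0$.
\end{proof}

\subsection{The bound on rates}

\begin{theorem}[Outer bound]
\label{thm:outer}
Let $R\in\Ckey$.

(a) For a qudit channel, $R_j\leq\log q$ for each $j$, and for every set $G$ of users
\begin{equation}
\sum_jR_j\leq K\log q-\tfrac12H_{\min}(\omega^G).
\label{eq:outerq}
\end{equation}
If the unitaries in different uses are drawn i.i.d.\ from a finite set and announced in advance, the same holds with $H_{\min}(\omega^G)$ replaced by its mean.

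(b) For an interferometer, $R_j\leq g(N)$ for each $j$, and for every partition into three groups with $D(U)\neq0$,
\begin{equation}
\sum_jR_j\leq\frac K2\,g(N)-\log|D(U)| .
\label{eq:outerb}
\end{equation}
\end{theorem}

\begin{proof}
We use the known fact that secret key is at most half the mutual information \cite{Christandl06}, and include a proof. Fix $j$ and a transcript, and drop the index $j$. The state of $abE$ is pure and has finite local entropies. Hence $I(a;b)=H(bE)+H(b)-H(E)$. The measurement that gives $X$ does not change the marginal on $bE$, so
\begin{align*}
&I(a;b)-2[I(X;b)-I(X;E)]\\
&\quad=H(E|b)+H(E)+2H(b|X)-2H(E|X)\\
&\quad\geq H(bE|X)+H(b|X)-H(E|X)\ \geq\ 0 .
\end{align*}
The first inequality conditions $H(E|b)$ and $H(E)$ on $X$. The second is the Araki--Lieb inequality.

Now average over transcripts. Fano's inequality gives $H(X|bZ)\leq\epsilon\log m+1$. The continuity bound for conditional entropy \cite{Winter16} gives $H(X|EZ)\geq(1-2\epsilon)\log m-2$. Therefore
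\[
\EE\,I(a_j;b_j)\geq2\big[(1-3\epsilon)\log m_j-3\big].
\]

Insert this into Proposition~\ref{prop:growth} and use Lemma~\ref{lem:kappa}. In case (a), every input and output has entropy at most $\log q$, and $\log\kappa=K\log q-H_{\min}(\omega^G)$. For random unitaries, regard their sequence as part of $Z$, apply the proposition to each sequence, and average. In case (b), concavity of $g$ and conservation of photon number give $\sum_i\EE H(A_{j,i})\leq ng(N)$ and $\sum_{i,j}\EE H(B_{j,i})\leq nKg(N)$. Dividing by $2n$ and taking limits proves the theorem.
\end{proof}

For a beam splitter of transmissivity $\eta<1$, with one user in each of $G_1$ and $G_2$, the bound \eqref{eq:outerb} reads $R_1+R_2\leq g(N)-\log(1-\eta)$.

\begin{corollary}
\label{cor:perfect}
Suppose that every two-node marginal of the Choi state of a two-qudit gate is maximally mixed. Then $\Cent=\Ckey=\{R\geq0:R_1+R_2\leq\log q\}$.
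\end{corollary}

\begin{proof}
The converse is \eqref{eq:outerq}. From copies of a pure state, two nodes $a,b$ can distil entanglement at the rate $\min_WH(aW)$, where $W$ ranges over the sets of remaining nodes \cite{HOW07}. For the Choi state this rate is $\log q$ for either user. Time-sharing gives the triangle.
\end{proof}

\section{Capacity regions}
\label{sec:regions}

In both protocols below, about half of the users act as helpers. Their measurements join the channel to a mirror image of itself, in which the other senders and receivers have changed places. For a random channel, the mirror image is found among the other channel uses. For a fixed interferometer, it is supplied by a field automorphism.

\subsection{Random Clifford unitaries}

Let $q$ be prime. The \emph{random Clifford channel} applies an independent, uniformly random $K$-qudit Clifford unitary in each use. The unitaries are public. Our protocol needs them only after all transmissions are complete, while the converse allows them to be known in advance.

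\begin{theorem}[Random Clifford channel]
\label{thm:clifford}
Every $R\in\Ckey$ satisfies $R_j\leq\log q$ and
\[
\sum_jR_j\leq\Big(\Big\lceil\frac K2\Big\rceil+\frac1{2(q-1)}\Big)\log q .
\]
Conversely, let $m=\lfloor K/2\rfloor$ and $\mu=\max\{0,1-\frac{3}{2m(q-1)}\}$. Every nonnegative tuple with $R_j\leq\mu\log q$ and $\sum_jR_j\leq\mu m\log q$ lies in $\Cent$.
\end{theorem}

\begin{proof}
Label the Pauli operators $W(\lambda)$ on one qudit per node by vectors $\lambda$ in the symplectic space $V=\bigoplus_vV_v$, where $V_v=\mathbb F_q^2$. Let $V_a$ and $V_b$ be the sums over the senders and over the receivers. A stabilizer state corresponds to a Lagrangian subspace $S\subseteq V$, together with eigenvalues that will always be known to the nodes. Write $\overline{(x,z)}=(x,-z)$. The Bell states of two qudits are the joint eigenvectors of the operators $W(w)\otimes W(\bar w)$.

The Choi state of a Clifford unitary with symplectic matrix $\gamma$ has $S=\{(\bar w,\gamma w)\}$. These subspaces are exactly the Lagrangians with $S\cap V_a=0$. We call them \emph{admissible}. The channel produces a uniformly random admissible subspace. Fix a set $F$ of $m$ users, and let $V_F$ be the sum of $V_v$ over their $2m$ nodes.

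We will use the following observation several times. Since $q^e-1\geq(q-1)e$ for integers $e\geq0$, a random subspace with on average at most one nonzero vector has mean dimension at most $1/(q-1)$.

\emph{Converse.} The marginal $\omega^F$ is proportional to a projector, and $H_{\min}(\omega^F)=(2m-\dim(S\cap V_F))\log q$. For $w\neq0$, the vector $\gamma w$ is uniform among the nonzero vectors. The mean number of nonzero vectors in $S\cap V_F$ is therefore $(q^{2m}-1)^2/(q^{2K}-1)\leq1$. Theorem~\ref{thm:outer}(a) gives the bound.

\emph{Pairing the uses.} Let $S_0$ be any Lagrangian and put $e(S_0)\equiv\dim(S_0\cap V_a)$. Up to Clifford unitaries on the senders' side and on the receivers' side, its state consists of $K-e(S_0)$ Bell pairs and $e(S_0)$ pairs in the state $\ket{00}$ \cite{LG11}. Replacing a pair $\ket{00}$ by a Bell pair changes one stabilizer generator. Hence there is an admissible $S$ for which $S\cap S_0$ has codimension at most $e(S_0)$ in $S_0$. Call a uniformly chosen such $S$ a \emph{repair} of $S_0$.

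Now let $S_0$ be uniform among all Lagrangians. The law of its repair is invariant under $\mathrm{Sp}(V_a)\times\mathrm{Sp}(V_b)$. This group is transitive on the admissible subspaces, so the repair is uniform among them.

Let $T:V\to V$ apply the bar to every component and exchange the components $a_j$ and $b_j$ for $j\in F$. This map negates the symplectic form, so $TS_0$ is also a uniform Lagrangian. Let $S$ and $S'$ be repairs of $S_0$ and $TS_0$.

The nodes create $n$ Choi states and publicly draw $\lfloor(1-\delta)n/2\rfloor$ independent triples $(S_0,S,S')$. Both $S$ and $S'$ are uniform on the finite set of admissible subspaces. By the law of large numbers, with probability tending to one each triple can be assigned its own two Choi states, with subspaces $S$ and $S'$.

\emph{Processing one triple.} Every node holds two qudits. Each node of a user outside $F$ measures its qudits in the Bell basis and announces the result. Arrange the remaining qudits into $2m$ \emph{links}, where link $v$ consists of the first qudit of node $v$ and the second qudit of its partner.

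Let $S_1\equiv\{\lambda\in S_0\cap S:T\lambda\in S'\}$. For $\lambda\in S_1$, the two Choi states form an eigenvector of $W(\lambda)\otimes W(T\lambda)$. This operator is a product of factors $W(\lambda_v)\otimes W(\bar\lambda_v)$, one for each measuring node and one for each link. The announced results give the eigenvalues of the factors of the first kind. The eigenvalue of the product over the links is therefore known.

Label the joint Bell basis of the links by the dual space of $V_F$. We have shown that the state of the links is supported on the labels in a known affine subspace. Its dimension $r$ is the codimension in $V_F$ of the projection of $S_1$. The projection of the Lagrangian $S_0$ to $V_F$ has codimension $\dim(S_0\cap V_F)$, so
\[
r\leq\dim(S_0\cap V_F)+e(S_0)+e(TS_0).
\]
A given nonzero vector lies in a uniform Lagrangian with probability $1/(q^{2K}+1)$. Both $V_F$ and $V_a$ have dimension at most $2K$. Hence $\EE r\leq3/(q-1)$.

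If $r>0$, then on some link the eigenvalue of $X\otimes X$ or of $Z\otimes Z^{-1}$ is not constant on the affine subspace. The two ends of that link learn this eigenvalue by local measurements and give up the link. The labels of the other links then lie in a known affine subspace of dimension at most $r-1$. After at most $r$ such steps, every remaining link is in a known Bell state.

On average, the users in $F$ thus obtain at least $2m-3/(q-1)$ Bell pairs from two channel uses. Time-sharing over the permutations of $F$ divides this total equally, which gives each of them the rate $\mu\log q$ as $\delta\to0$. Finally, the vertices of $\{d\in[0,1]^K:\sum_jd_j\leq m\}$ are the indicator vectors of sets of size at most $m$. Time-sharing over $F$ completes the proof.
\end{proof}

\subsection{Generic interferometers}

\begin{theorem}[Degrees of freedom]
\label{thm:optical}
Let $K\geq2$, and let $U$ be a unitary matrix whose $K^2$ entries are algebraically independent over $\QQ$. Then the degrees-of-freedom regions of the interferometer $U$, for entanglement and for key, both equal the polytope $\mathcal P_K$ in \eqref{eq:polytope}. The hypothesis holds for Haar-almost every $U$.
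\end{theorem}

We first construct the mirror image. Under the hypothesis, every square submatrix of $U$ is invertible. Let $\KK\subset\CC$ be the field generated by the entries of $U$. Divide the users into sets $F$, $L$ and $J$ with $|F|=|J|=\lfloor K/2\rfloor$. The set $L$ has one element if $K$ is odd and is empty otherwise. The users in $F$ will get one degree of freedom each, the user in $L$ will get one half, and the users in $J$ are helpers.

\begin{lemma}
\label{lem:sigma}
There is an automorphism $\sigma$ of $\KK$ with $\sigma^2=1$ and the following properties.

(a) The matrix $\Delta\equiv(1-\sigma)U_{JJ}$ is invertible.

(b) Let $x\in\KK^K$ satisfy $\sigma x_j=x_j$ for all $j\notin F$. Put $y=Ux$ and $z=(1-\sigma)y_J$. Then for each $j\in F\cup L$, the input $x_j$ is a function of $y_j$ and $z$.
\end{lemma}

\begin{proof}
Let $\Gamma\equiv\{(x,Ux):x\in\KK^K\}$. Let $T$ be the linear involution of $\KK^K\times\KK^K$ given by
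\[
(x_j,y_j)\mapsto\begin{cases}(y_j,\ x_j)&j\in F,\\(x_j,\ x_j-y_j)&j\in L,\\(x_j,\ y_j)&j\in J.\end{cases}
\]
Since $U_{FF}$ is invertible, $T\Gamma$ is the graph of a matrix $U'=\varphi(U)$, where $\varphi$ is a rational map with rational coefficients. Solving for $x_F$ gives
\[
U'_{FF}=U_{FF}^{-1},\qquad U'_{JJ}=U_{JJ}-U_{JF}U_{FF}^{-1}U_{FJ}.
\]
Thus $\varphi$ is defined at $U'$, and $T^2=1$ implies $\varphi(U')=U$. The $K^2$ entries of $U'$ therefore generate $\KK$, so they too are algebraically independent. It follows that $U\mapsto U'$ defines an automorphism $\sigma$ of $\KK$, and that $\sigma^2=1$. Since $\Delta=U_{JF}U_{FF}^{-1}U_{FJ}$, part (a) holds.

We have $\sigma\Gamma=T\Gamma$, so $T\sigma$ maps $\Gamma$ to itself. Hence $(x,y)-T\sigma(x,y)=(\xi,U\xi)$ for some $\xi\in\KK^K$. The input components of this equation give $\xi_j=x_j-\sigma y_j$ for $j\in F$, and $\xi_j=0$ otherwise. The output components in $J$ then give $z=U_{JF}\xi_F$. Thus $z$ determines $\xi$. Part (b) follows from
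\begin{align*}
x_j&=\sigma y_j+\xi_j&&(j\in F),\\
x_j&=y_j+\sigma y_j-(U\xi)_j&&(j\in L).\qedhere
\end{align*}
\end{proof}

The map $\sigma$ is not continuous, so it cannot be applied to an approximately known amplitude. We will use it only on a finite set of labels, which the nodes can distinguish almost perfectly. The next lemma, proved in the Appendix, provides such labels.

\begin{lemma}
\label{lem:sim}
Let $\cY\subset\CC$ be finite with $|\cY|\geq2$, and let $\cX_j\subseteq\cY$ satisfy $U(\cX_1\times\cdots\times\cX_K)\subseteq\cY^K$. Treat the elements of $\cY$ as labels of an orthonormal basis. Let each sender prepare a pure state of a finite-dimensional memory and $\CC^{\cX_j}$, and let $\Omega$ be the result of passing these states through the isometry $\ket{x}\mapsto\ket{Ux}$. Fix $\epsilon\in(0,1)$ and put
\[
k=\Big\lfloor\frac{(1-\epsilon)\log N}{\log|\cY-\cY|}\Big\rfloor .
\]
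Then local operations and one use of the interferometer, with mean photon number at most $N$ per sender, produce a state whose trace distance from $\Omega^{\otimes k}$ tends to zero as $N\to\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:optical}]
\emph{Almost every matrix.} Suppose that a polynomial $f$ vanishes on the unitary group. The entire function $A\mapsto f(e^A)$ then vanishes on the anti-Hermitian matrices, hence everywhere, and so $f=0$. A nonzero polynomial is thus a nonzero real-analytic function on a connected group, and its zero set has Haar measure zero. There are only countably many polynomials over $\QQ$.

\emph{Converse.} Take the groups $F$, $J$ and $L$. By Theorem~\ref{thm:outer}(b) it suffices to show that $D(U)\neq0$. By algebraic independence, it suffices to find one matrix at which the polynomial $D$ is nonzero. Take a permutation matrix that exchanges the users of $F$ with those of $J$ in pairs, except that for odd $K$ it cycles one user from each of the three groups. The kernels of the maps $\ell_c$ are then coordinate subspaces. Every input belongs to one group and is delivered to another, so its basis vector lies in exactly one kernel. The kernels are therefore independent, and \eqref{eq:D} is injective.

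\emph{Choice of labels.} Fix $\epsilon\in(0,1/4)$. Let $\mathcal G\subset\KK$ be a finite $\sigma$-invariant set containing $1$ and the entries of $U$ and $\Delta^{-1}$. Let $\Lambda_e$ be the additive group generated by the products of $e$ elements of $\mathcal G$. These groups are nested, $\sigma$-invariant and free abelian. Their ranks satisfy $r_e\leq(e+1)^{|\mathcal G|}$. Since the ranks do not grow exponentially, we can fix $e\geq1$ with
\[
r_{e+4}\leq(1+\epsilon)r_e .
\]

Let $\Lambda_e^\pm$ be the subgroups on which $\sigma=\pm1$. Their ranks add up to $r_e$. Because $\sigma\Delta=-\Delta$, multiplication by a nonzero entry of $\Delta^{-1}$ embeds $\Lambda_e^-$ in $\Lambda_{e+1}^+$. Also $\Lambda_e^+\subseteq\Lambda_{e+1}^+$. Hence $\Lambda_{e+1}^+$ has rank at least $r_e/2$.

Fix a basis of each of these groups, and let $\Lambda[Q]$ be the set of elements of $\Lambda$ whose coordinates lie in $[-Q,Q]$. A fixed homomorphism maps $\Lambda[Q]$ into a box of side $O(Q)$. For an integer $Q\geq1$, take
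\[
\cX_j=\begin{cases}\Lambda_{e+1}[Q]&j\in F,\\\Lambda_{e+1}^+[Q]&j\in L,\\\Lambda_{e+3}^+[c_2Q]&j\in J.\end{cases}
\]
The integers $c_1,c_2,c_3$ will not depend on $Q$. Write $w=(x_j)_{j\in F\cup L}$ and define the additive map
\[
s(w)\equiv\Delta^{-1}(1-\sigma)(U_{J,F\cup L}\,w).
\]
Its values are fixed by $\sigma$, so their components lie in $\Lambda_{e+3}^+[c_1Q]$ for some $c_1$. Choose $c_2>c_1$ with $(1-c_1/c_2)^{Kr_{e+3}}\geq1-\epsilon$. Then choose $c_3$ so that $\cY\equiv\Lambda_{e+4}[c_3Q]$ contains all input and output labels.

\emph{The protocol on labels.} Each sender in $F\cup L$ inputs half of a maximally entangled state on $\cX_j$. Each sender in $J$ inputs the uniform superposition over $\cX_j$. This gives
\[
\ket{\Omega}\propto\sum_{w}\sum_{x_J}\ket{w}^{a}\,\ket{U(w,x_J)}^{b}.
\]
Each receiver $j\in J$ measures the function $(1-\sigma)y_j$ of its label and announces the value. All nodes then know $z$, and hence
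\[
u\equiv\Delta^{-1}z=x_J+s(w).
\]

Call $u$ \emph{good} if its components l ie in $\Lambda_{e+3}^+[(c_2-c_1)Q]$. For a good $u$ and every $w$, there is exactly one allowed $x_J$ that gives $u$. Each good value therefore has probability $\prod_{j\in J}|\cX_j|^{-1}$, and by the choice of $c_2$ their total probability is at least $1-\epsilon$. After a good outcome the state is proportional to
\[
\sum_w\ket{w}^a\,\ket{y(w)}^b,\qquad y(w)\equiv U\big(w,\,u-s(w)\big),
\]
where $w$ still ranges over the whole product of the input sets.

Each receiver $j\in F\cup L$ now computes $w_j$ coherently into a fresh register, using Lemma~\ref{lem:sigma}(b). On values for which the formula gives no element of $\cX_j$, it writes $0$.

It remains to erase the registers that hold $y(w)$. The set $\cY$ is a complete set of representatives of $\Lambda_{e+4}/(2c_3Q+1)\Lambda_{e+4}$. Every receiver measures its label register in the Fourier basis of this group and announces the resulting character $\chi_j$. What remains is proportional to
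\[
\sum_w\theta(w)\ket{w}^a\ket{w}^b,\qquad\theta(w)=\prod_{j=1}^K\overline{\chi_j\big(y_j(w)-y_j(0)\big)} .
\]
The map $w\mapsto y(w)-y(0)$ is additive. Hence $\theta(w)$ is a product of known phases, one depending on each $w_j$, and each receiver can remove its own. After a good outcome, every user in $F\cup L$ thus holds an exact maximally entangled state of rank $|\cX_j|$.

\emph{Rates.} Apply this protocol to each of the $k$ copies supplied by Lemma~\ref{lem:sim}. For large $N$, user $j\in F\cup L$ obtains $k$ pairs of registers $C_iC_i'$, each with fidelity at least $1-2\epsilon$ to the maximally entangled state.

Put $m=|\cX_j|$. The quantity $\log m-H(C_i|C_i')$ is the relative entropy between $\rho^{C_iC_i'}$ and $(I/m)\otimes\rho^{C_i'}$. The latter state passes the test for the maximally entangled state with probability $m^{-2}$. Data processing under this test gives
\[
-H(C_i|C_i')\geq(1-4\epsilon)\log m-1 .
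\]
By strong subadditivity, the coherent information of all $k$ pairs together is at least $k$ times this amount.

Repeat the construction in independent channel uses. By the hashing inequality \cite{DW05}, two nodes can distil entanglement from copies of a state at a rate equal to its coherent information. Different users act on disjoint systems, so they can do this simultaneously. The rates
\[
R_j=k\big[(1-4\epsilon)\log|\cX_j|-1\big],\qquad j\in F\cup L,
\]
are therefore jointly achievable whenever they are nonnegative.

We have $|\cY-\cY|=(4c_3Q+1)^{r_{e+4}}$. Also $|\cX_j|\geq(2Q+1)^{r_e}$ for $j\in F$, and $|\cX_j|\geq(2Q+1)^{r_e/2}$ for $j\in L$. Divide by $\log N$, let $N\to\infty$, and then let $Q\to\infty$. Each user in $F$ obtains at least $(1-\epsilon)(1-4\epsilon)/(1+\epsilon)$ degrees of freedom, and the user in $L$ obtains at least half that number. As $\epsilon\to0$ we reach the point with coordinates $1$ on $F$, $1/2$ on $L$ and $0$ on $J$. Every vertex of $\mathcal P_K$ is dominated by such a point, so time-sharing gives all of $\mathcal P_K$.
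\end{proof}

\section{Discussion}
\label{sec:discussion}

Our achievability results are asymptotic and assume lossless channels. The Clifford protocol waits for matching realizations, so its block length grows very quickly with $K$. The optical protocol needs exact knowledge of $U$ and non-Gaussian local operations, and we have no estimate of the photon number at which it approaches its limit. The outer bound \eqref{eq:outerb} holds at every photon number, and it would be useful to know how nearly it can be attained at moderate energy or with weak loss.

Several other questions remain. We have not determined the region without classical communication, for which our results give only an outer bound. Theorem~\ref{thm:outer} applies to a Haar-random unitary on many qudits, but our protocols need linear structure, and we do not know whether half of the total rate survives in that case. Finally, one may ask for entanglement between every sender and every receiver. Our converse relies on the target state being a product over groups of users, so it does not settle that problem.

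\appendix

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
Let $y_{\max}$ be the largest modulus in $\cY$, and let $y_{\min}$ be the smallest nonzero modulus in $\cY-\cY$. Draw $\nu_1,\ldots,\nu_k$ independently and uniformly from the complex disc of radius $\varrho=\sqrt{N/2}/(ky_{\max})$. For $\mathbf y\in\cY^k$, put $\alpha(\mathbf y)\equiv\sum_i\nu_iy_i$. Then $|\alpha(\mathbf y)|^2\leq N/2$.

Fix a nonzero vector $\mathbf t\in(\cY-\cY)^k$. Condition on all the multipliers except one whose coefficient $t_i$ is nonzero. Comparing areas gives
\[
\Pr\Big\{\Big|\sum_i\nu_it_i\Big|<\log N\Big\}\leq\frac{\log^2N}{\varrho^2y_{\min}^2}=O\Big(\frac{\log^4N}{N}\Big).
\]
There are at most $N^{1-\epsilon}$ such vectors. For large $N$ we can therefore fix the multipliers so that the amplitudes $\alpha(\mathbf y)$ are at mutual distance at least $\log N$.

Let $C$ be the linear map that sends the basis vector $\ket{\mathbf y}$ to the coherent state $\ket{\alpha(\mathbf y)}$. Coherent states satisfy $|\langle\alpha|\alpha'\rangle|=e^{-|\alpha-\alpha'|^2/2}$, and there are at most $N$ labels. Hence
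\[
\|C^\dag C-I\|_\infty\leq Ne^{-(\log N)^2/2}\to0 .
\]
The isometry $\tilde C\equiv C(C^\dag C)^{-1/2}$ thus satisfies $\|\tilde C-C\|_\infty\to0$.

Each sender prepares the state obtained by applying $C$ to the input registers of $k$ copies of her label state and normalizing. If $\hat a$ is the annihilation operator, then $\hat aC=C\operatorname{diag}(\alpha(\mathbf y))$. Her mean photon number is therefore at most $(1+o(1))N/2\leq N$.

All ports use the same multipliers, so for input labels $x_{l,i}$ we have
\[
\sum_lU_{jl}\sum_i\nu_ix_{l,i}=\sum_i\nu_i\sum_lU_{jl}x_{l,i}.
\]
The output of the interferometer is thus exactly proportional to $C^{\otimes K}\ket{\Omega}^{\otimes k}$, with one factor $C$ at each receiver. This vector is within $o(1)$ of $\tilde C^{\otimes K}\ket{\Omega}^{\otimes k}$. Each receiver applies a channel that inverts $\tilde C$ on its range, and the result is within $o(1)$ of $\Omega^{\otimes k}$.
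\end{proof}

\end{document}
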